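# Sub-graph Connectivity as an LMI: A Proof from One Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Saligrama and Chen showed that a node set in a finite undirected graph is connected exactly when a certain linear matrix inequality (LMI) holds for some parameter $\gamma>0$. Their proof uses the spectrum of the Laplacian, the Courant-Fischer theorem and Finsler's lemma. We prove the same theorem in a few lines from the triangle inequality, by observing that a single edge pays for the entire negative part of the quadratic form. The proof needs no eigenvalues, no compactness and no Cauchy-Schwarz inequality. It also shows that on a graph with $n$ nodes, the value $\gamma=n^{-4}$ serves for all node sets at once.

## 1 Introduction

Suppose that each node of a graph $G=(V,E)$ carries a measurement, and we wish to find a connected set of nodes on which the measurements are unusually large. For instance, the nodes may be counties and the measurements case counts, with an outbreak occupying a contiguous region of unknown shape [2]. To search over such regions by convex programming, one first needs an algebraic description of connectivity.

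Qian, Saligrama and Chen [1] gave such a description. Their main result, Theorem 3 of [1], says that a node set is connected if and only if the matrix built from its indicator vector satisfies an LMI for some $\gamma>0$. Detection methods along these lines were developed further in [3, 4].

The known routes to this theorem are of two kinds. Spectral arguments start from the fact that a graph is connected exactly when its second Laplacian eigenvalue is positive [5], and convert that fact into an LMI [1, 3, 6, 7]. Path comparison [8, 9, 10, 11] avoids eigenvalues. It joins each pair of nodes by a path, applies the Cauchy-Schwarz inequality along each path, and adds the resulting inequalities. This is the simplest earlier route we know, and the closest to ours.

The contribution of this paper is a proof that uses less than either. For a given test vector we keep the one edge across which it changes most, and discard every other positive term of the quadratic form. What remains is a comparison of two numbers. The idea of finding a large change on one edge is folklore in spectral gap estimates, and we recall it from [12], where it is applied to a normalized eigenvector. Applied directly to the LMI, it turns out to be the only estimate needed.

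Sec.2 fixes notation. Sec.3.1 contains the complete proof of the theorem and states the size-constrained corollary of [1]. Sec.3.2 carries the argument over to the convex relaxation, assuming as in [1] that some node has weight one. Sec.4 compares the proof with the alternatives. The two secondary results are proved in the supplementary section.

## 2 Problem Setup

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. A set $S\subseteq V$ has indicator vector $f\in\{0,1\}^n$ and induces the sub-graph $G_S=(S,E_S)$. We call $S$ *connected* if any two of its nodes are joined by a path in $G_S$. In particular, sets with at most one node are connected.

We write $\circ$ for the entrywise product, $\mathbf 1_n$ for the all-one vector and $z'$ for the transpose of $z$. For a symmetric $n\times n$ matrix $M$ and a scalar $\gamma$, the matrix introduced in [1] is

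$$Q(M;\gamma)=\operatorname{diag}\big((A\circ M-\gamma M)\mathbf 1_n\big)-A\circ M+\gamma M. \tag{1}$$

The LMI $Q(M;\gamma)\succeq0$ means that $z'Q(M;\gamma)z\ge0$ for every $z\in\mathbb R^n$.

## 3 Proving Exact Connectivity

Sec.3.1 treats the binary matrices $M=ff'$, and Sec.3.2 treats fractional ones.

### 3.1 The Integer Characterization

We begin with the usual expansion of a Laplacian form. The matrix $W=A\circ M-\gamma M$ is symmetric and $Q=\operatorname{diag}(W\mathbf 1_n)-W$. Pairing the terms $(i,j)$ and $(j,i)$ gives

$$z'Qz=\sum_{i,j}W_{ij}\,z_i(z_i-z_j)=\sum_{i<j}(A_{ij}-\gamma)M_{ij}\,(z_i-z_j)^2. \tag{2}$$

For $M=ff'$ this reads

$$z'Qz=\sum_{\{i,j\}\in E_S}(z_i-z_j)^2\;-\;\gamma\sum_{\{i,j\}\subseteq S}(z_i-z_j)^2. \tag{3}$$

**Theorem 1** (Theorem 3 of [1], with an explicit $\gamma$). *Let $S\subseteq V$ have indicator $f$ and size $k$, and let $M=ff'$. Then $S$ is connected if and only if $Q(M;\gamma)\succeq0$ for some $\gamma>0$. When $S$ is connected, every $\gamma>0$ with $\gamma k^4\le1$ works.*

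*Proof.* If $k\le1$, both sums in Eq.(3) are empty, so assume $k\ge2$.

Suppose $S$ is disconnected. Let $z$ be the indicator of one component of $G_S$. The first sum in Eq.(3) is zero and the second is positive, so $z'Qz<0$ for every $\gamma>0$.

Suppose $S$ is connected. Given $z$, let $\delta$ be the largest value of $|z_i-z_j|$ over the edges of $G_S$. The first sum is at least $\delta^2$. Any two nodes of $S$ are joined by a path with fewer than $k$ edges, so their values differ by at most $k\delta$. There are fewer than $k^2$ pairs, and therefore

$$z'Qz\;\ge\;\delta^2-\gamma\,k^2(k\delta)^2\;=\;(1-\gamma k^4)\,\delta^2\;\ge\;0. \qquad\blacksquare$$

The exact range of $\gamma$ can also be read from Eq.(3). For $|S|\ge2$, let $\lambda_2(S)$ be the second smallest eigenvalue of the Laplacian of $G_S$. Let $\Lambda_k$ be the family of connected sets of size $k$, and put $\lambda_2(\Lambda_k)=\min_{S\in\Lambda_k}\lambda_2(S)$.

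**Corollary 2** (cf. Corollary 4 of [1]). *Let $k\ge2$ and $\gamma>0$. A set $S$ of size $k$ satisfies $Q(ff';\gamma)\succeq0$ if and only if $\gamma\le\lambda_2(S)/k$. If $\Lambda_k$ is nonempty, then $\lambda_2(\Lambda_k)\ge k^{-3}$, and*

$$\Lambda_k=\{S\subseteq V:\ Q(ff';\gamma)\succeq0,\ f'\mathbf 1_n=k\} \tag{4}$$

*holds exactly when $\gamma\le\lambda_2(\Lambda_k)/k$.*

**Remark:** (1) By Theorem 1, the single LMI $Q(ff';n^{-4})\succeq0$ describes all connected sets of $G$, whatever their size. (2) Eigenvalues enter the proof of Corollary 2 only because they occur in its statement. Theorem 1 does not depend on the corollary.

### 3.2 Guarantees for the Convex Relaxation

The relaxation in [1] replaces $ff'$ by a symmetric matrix $M$ such that, for all $i,j$,

$$0\le M_{ij}\le\min\{M_{ii},M_{jj}\}\le1,\qquad M_{ij}\ge M_{ii}+M_{jj}-1. \tag{5}$$

Let $S=\{i:M_{ii}>0\}$, and let $H$ be the graph on $S$ formed by the edges $\{i,j\}\in E$ with $M_{ij}>0$. For $C\subseteq S$ put

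$$\bar C=S\setminus C,\qquad \operatorname{vol}(C)=\sum_{i\in C}M_{ii},\qquad \operatorname{cut}(C,\bar C)=\sum_{i\in C,\,j\in\bar C}A_{ij}M_{ij}.$$

The two halves of the proof above give the two parts of the next theorem. Part (a) is Theorem 6 of [1], and part (b) is a converse.

**Theorem 3.** *Let $M$ be symmetric, satisfy Eq.(5), and have $M_{aa}=1$ for some node $a$.*

*(a) If $Q(M;\gamma)\succeq0$ with $\gamma>0$, then $H$ is connected, and hence so is $S$. Moreover, every nonempty $C\subsetneq S$ satisfies*

$$\operatorname{cut}(C,\bar C)\ge\gamma\min\{\operatorname{vol}(C),\operatorname{vol}(\bar C)\}. \tag{6}$$

*(b) If $H$ is connected and has $k\ge2$ nodes, then $Q(M;\gamma)\succeq0$ for $0<\gamma\le w/k^4$, where $w$ is the least value of $M_{ij}$ on an edge of $H$.*

## 4 Alternative Approaches

We describe what each of the other routes to Theorem 1 requires. The substance lies in showing that a connected set satisfies the LMI. Testing with an indicator vector, as we do for the other direction, is standard (see, for example, Sec.3.2 of [7]).

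**Courant-Fischer and Finsler:** As outlined in [1], the original proof writes the Laplacian of $G_S$ in terms of $f$ and uses the fact that the multiplicity of its zero eigenvalue counts components. It then expresses the second eigenvalue by the Courant-Fischer theorem, and obtains the LMI from Finsler's lemma. The proof sketched for a variant in [3] uses the same multiplicity fact together with hyperplane separation.

**Eigenvalue shift:** Let $L$ be the Laplacian of a graph on $k$ nodes and $J$ the all-one matrix. Diagonalizing shows that, for $\beta\ge0$, we have $L+(\beta/k)J-\beta I\succeq0$ exactly when $\lambda_2\ge\beta$. This is Proposition 1 of [7], in the line of [6]. With $\beta=\gamma k$ it reduces Theorem 1 to the statement that $\lambda_2>0$ exactly for connected graphs [5]. Written out in full, this route needs the spectral theorem, and it still needs an argument along paths to identify the kernel of $L$.

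**Path comparison:** For a path $P$ in $G_S$ from $i$ to $j$, the Cauchy-Schwarz inequality gives

$$(z_i-z_j)^2\le |P|\sum_{\{u,v\}\in P}(z_u-z_v)^2 .$$

One chooses a path for each pair, adds these inequalities, and bounds the total coefficient that each edge receives [8, 9, 10, 11]. The crudest bound gives $\gamma=2/(k(k-1)^2)$. Our proof is a reduction of this one. Since all pairs are charged to the same edge, neither the path inequality nor a sum over the edges of a path is needed.

**One large edge:** The folklore argument [12] bounds a spectral gap. It takes a unit eigenvector orthogonal to the constants, finds two distant coordinates, and locates a large step on a path between them. An eigenvalue shift is then still required to reach Theorem 1. Both sums in Eq.(3) involve only differences, so in our proof the eigenvector, its normalization and the final shift all disappear.

**Discussion:**

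(1) Compared with the spectral routes, our proof removes all linear algebra beyond the expansion in Eq.(2). Compared with path comparison, which is already short, the saving is smaller: the triangle inequality replaces Cauchy-Schwarz and the summation of path inequalities.

(2) The price is a factor of order $k$ in the explicit constant. The largest $\gamma$ valid for all connected graphs on $k\ge2$ nodes is $2(1-\cos(\pi/k))/k\approx\pi^2/k^3$. This follows from Corollary 2 and Fiedler's bound $\lambda_2\ge2(1-\cos(\pi/k))$, which the path attains [5]. No strength is lost relative to [1], whose theorem asks only for some positive $\gamma$ and whose quantitative form is recovered in Corollary 2.

## Supplementary Section

**Proof of Corollary 2.** Eq.(3) depends only on the differences of $z$ within $S$. We may therefore take $z\in\mathbb R^S$ with $\sum_{i\in S}z_i=0$. The second sum in Eq.(3) is then

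$$k\sum_{i\in S}z_i^2-\Big(\sum_{i\in S}z_i\Big)^2=k\|z\|^2 .$$

The first sum is $z'L_Sz$, where $L_S$ is the $k\times k$ Laplacian of $G_S$. So the LMI says that $z'L_Sz\ge\gamma k\|z\|^2$ for all $z\perp\mathbf 1_k$. Since $L_S\succeq0$ and $L_S\mathbf 1_k=0$, Rayleigh's formula gives

$$\lambda_2(S)=\min\{z'L_Sz:\ z\perp\mathbf 1_k,\ \|z\|=1\}.$$

Hence the LMI is equivalent to $\lambda_2(S)\ge\gamma k$.

Theorem 1 with $\gamma=k^{-4}$ now gives $\lambda_2(S)\ge k^{-3}$ for every $S\in\Lambda_k$. Theorem 1 also shows that the right side of Eq.(4) is contained in $\Lambda_k$ for every $\gamma>0$. It contains $\Lambda_k$ exactly when $\gamma\le\lambda_2(S)/k$ for all $S\in\Lambda_k$. $\blacksquare$

**Proof of Theorem 3.** By Eq.(5), all entries of $M$ lie in $[0,1]$, and $M_{ij}=0$ unless $i,j\in S$. Also $M_{ia}\ge M_{ii}+M_{aa}-1=M_{ii}$ for every $i$.

(a) Eq.(6) is symmetric in $C$ and $\bar C$, so assume $a\in\bar C$. Taking $z$ to be the indicator of $C$ in Eq.(2) gives

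$$\operatorname{cut}(C,\bar C)\;\ge\;\gamma\sum_{i\in C,\,j\in\bar C}M_{ij}\;\ge\;\gamma\sum_{i\in C}M_{ia}\;\ge\;\gamma\operatorname{vol}(C)\;>\;0 .$$

This proves Eq.(6). It also shows that an edge of $H$ leaves every nonempty proper subset of $S$, so $H$ is connected.

(b) Given $z$, let $\delta$ be the largest value of $|z_i-z_j|$ over the edges of $H$. Any two nodes of $S$ are joined by a path in $H$ with fewer than $k$ edges, so their values differ by at most $k\delta$. Since $M_{ij}\le1$, Eq.(2) gives $z'Qz\ge w\delta^2-\gamma k^2(k\delta)^2\ge0$. $\blacksquare$
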